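# Class Proportion Estimation and Anomaly Rejection with Infinitely Many Known Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanderson and Scott estimate the proportion of an unobserved anomaly class by estimating the proportion of each known class and subtracting the sum from one. We ask whether anything can replace this step when the list of known classes never ends. Each known proportion remains consistently estimable, but their sum need not be. For classes with densities, we show that the anomaly proportion can be consistently estimated, and anomalies consistently rejected, if and only if there is no *phantom*: a total variation limit of mixtures of known classes that is irreducible enough to be an anomaly. An explicit method has asymptotic estimation error at most the phantom mass $\gamma$ of the problem, and excess risk at most $2\gamma$. Both constants are optimal. For equicontinuous densities the method needs only samples. Without such regularity, no sample-based rule is universally consistent, even for classes with disjoint compact supports.

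## 1 Introduction

This paper concerns class proportion estimation (CPE) and multiclass anomaly rejection (MCAR), as formulated by Sanderson and Scott (2014). A learner has labeled examples of some known classes, and an unlabeled test sample that may also contain an anomaly class. Under an irreducibility condition, each known proportion $\pi_i$ has a consistent estimator $\hat\pi_i$, and so $1-\sum_i\hat\pi_i$ is consistent for the anomaly proportion. This last step uses the finiteness of the sum. We determine what happens when the sum is infinite.

The setting is as follows. There are known classes $P_1,P_2,\ldots$ on $\mathbb R^d$, which we call the *dictionary*, and an anomaly class $P_\star$. The test distribution is
$$
P_0=\sum_{i\ge1}\pi_iP_i+\pi_\star P_\star ,
$$
with nonnegative proportions that sum to one. A choice of classes and proportions is a *problem*. We call $\sum_{i\ge1}\pi_iP_i$ its *known part* and $\pi_\star P_\star$ its *anomalous part*.

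At time $n$ the learner has independent iid samples of size $n$ from $P_0$ and of size $n_i(n)$ from $P_i$, $i\ge1$. There is no sample from $P_\star$. The sizes $n_i(n)$ are deterministic, finitely many are nonzero at each time, and $n_i(n)\to\infty$ for each $i$. Thus the training set always contains finitely many classes, and their number may grow as slowly as one likes.

The goal of CPE is to estimate the proportions. The goal of MCAR is a classifier $f:\mathbb R^d\to\{1,2,\ldots\}\cup\{\star\}$ whose risk
$$
R(f)=\sum_{i\ge1}\pi_iP_i(f\ne i)+\pi_\star P_\star(f\ne\star)
$$
approaches the Bayes risk $R^*$. Consistency means convergence in probability on a fixed problem. A procedure is *sample-based* if it uses only the data, and *informed* if it may also use exact knowledge of the dictionary. Procedures are measurable and may be randomized, and estimated proportions lie in $[0,1]$.

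Unending lists of classes are a natural model for species, products or words, where a larger training set brings new labels. An unfamiliar test instance may then be an anomaly, or it may belong to a class too far down the list to have been learned yet. The question is whether enough data can tell these explanations apart.

Our contributions are the following.

1. For every dictionary with densities, we give one condition that is necessary and sufficient for both consistent CPE and consistent MCAR (Theorems 1 and 2). If it fails, no estimator of $\pi_\star$ has better worst-case limiting error than the constant $1/2$.
2. We bound the limiting errors of an explicit method on every problem, with optimal constants (Theorem 1, Propositions 4 and 5).
3. Among equicontinuous dictionaries, one sample-based rule is consistent whenever any informed rule is (Corollary 1). For general dictionaries this is impossible, even when $R^*=0$ (Theorem 3).

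The method caps the running sum of the per-class estimates by ceilings obtained from convex duality. It needs no convergence rate for those estimates. The main converse is a Baire category argument in which nearby test distributions have incompatible decompositions.

## 2 Related Work

Blanchard et al. (2010) gave a universally consistent mixture proportion estimator and showed that no distribution-free rate is possible. Sanderson and Scott (2014) used it to obtain consistent CPE and MCAR for finitely many classes. We use their per-class estimates and their risk identity. Rates for a single proportion under stronger assumptions are due to Scott (2015) and Ramaswamy et al. (2016).

The closest later work is that of Garg et al. (2022), who call the setting open set label shift. They observed experimentally that the per-class biases accumulate when there are many classes, and proposed a remedy with finite-sample guarantees. Liu et al. (2025) obtain parametric rates under a density ratio model. These guarantees concern finitely many classes. To our knowledge, no earlier work determines when the accumulation of errors is unavoidable for all methods as classes keep arriving. The impossibility results of Fang et al. (2022) for out-of-distribution detection concern learners that have no test sample.

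Several of our tools are classical. The largest fraction of a distribution that a model can explain underlies the mixture index of fit (Rudas et al., 1994). Separating convex hulls to construct tests goes back to Kraft (1955) and Le Cam. Topological criteria for consistency were developed by Le Cam and Schwartz (1960), Dembo and Peres (1994), and recently Boeken et al. (2026). Our category argument, and the device of trapping a functional between countably many estimable bounds, belong to that tradition. The work here lies in finding the bounds and the obstruction for CPE, and in showing that the same obstruction governs MCAR.

## 3 Mixture Proportion Estimation

Write $Pg=\int g\,dP$ and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Densities are with respect to Lebesgue measure.

**Definition 1.** For a finite measure $F$ and a distribution $H$, let
$$
\nu^*(F,H)=\max\{a\ge0: aH\le F\}.
$$
We call $F$ *irreducible* with respect to $H$ if $\nu^*(F,H)=0$.

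Equivalently, for every integer $r\ge1$ there is a set $A$ with $F(A)<H(A)/r$. Irreducibility passes from $F$ to every measure bounded by a multiple of $F$.

We use two results of Blanchard et al. (2010), in the form stated in Section 3 of Sanderson and Scott (2014).

- If $F=(1-a)G+aH$ and $G$ is irreducible with respect to $H$, then $\nu^*(F,H)=a$.
- There is an estimator $\hat\nu(\hat F,\hat H)$, computed from the empirical distributions of iid samples, that converges in probability to $\nu^*(F,H)$ for all distributions $F,H$ as both sample sizes tend to infinity.

## 4 Class Proportion Estimation

### 4.1 Identifiability Conditions

Let $\operatorname{conv}$ denote finite convex combinations. The condition of Sanderson and Scott reads as follows.

**(A)** For each $\ell\in\{1,2,\ldots\}\cup\{\star\}$, all members of $\operatorname{conv}\{P_j:j\ne\ell\}$ are irreducible with respect to $P_\ell$.

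Here $j$ also ranges over $\{1,2,\ldots\}\cup\{\star\}$. For infinite mixtures, (A) does not identify the proportions. For example, a fully supported law on $\mathbb N^2$ is a mixture of its row conditionals and also of its column conditionals, and these conditionals together satisfy (A). We therefore also impose the following.

**(I)** $\pi_i=\nu^*(P_0,P_i)$ for every $i\ge1$.

By Section 3, (A) implies (I) when only finitely many $\pi_i$ are nonzero. Both conditions hold if each class gives positive mass to a set that is null for all other classes. A problem is *regular* if it satisfies (A) and (I) and all its classes have densities. Under (I), all proportions are identified, and
$$
\hat\nu_i:=\hat\nu(\hat P_0,\hat P_i)\to\pi_i
$$
in probability for each $i\ge1$.

Let $\mathcal K=\operatorname{conv}\{P_i:i\ge1\}$. Let $\overline{\mathcal K}$ be its closure in total variation, and $\overline{\mathcal K}^w$ its closure under weak convergence of distributions.

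**Definition 2.** A *phantom* of the dictionary is a distribution $Q\in\overline{\mathcal K}$ such that, for each $i\ge1$, all members of $\operatorname{conv}(\{Q\}\cup\{P_j:j\ge1,\ j\ne i\})$ are irreducible with respect to $P_i$. The *phantom mass* of a problem and its weak counterpart are
$$
\gamma=\pi_\star\sup_{Q\in\overline{\mathcal K}}\nu^*(P_\star,Q),\qquad
\gamma_w=\pi_\star\sup_{Q\in\overline{\mathcal K}^w}\nu^*(P_\star,Q).
$$

Clearly $\gamma\le\gamma_w\le\pi_\star$. If $\gamma>0$, some $Q\in\overline{\mathcal K}$ is bounded by a multiple of $P_\star$, and under (A) this $Q$ is a phantom. Hence
$$
\text{if the dictionary has no phantom, then }\gamma=0\text{ in every regular problem.}\tag{1}
$$
A finite dictionary has no phantom, since its convex hull is closed.

### 4.2 A Capped Estimator

Let $K_n$ be the largest $K\le n$ such that $n_i(n)\ge K$ for all $1\le i\le K$. Then $K_n\to\infty$. Fix a countable family $\mathcal G$ of bounded nonnegative Borel functions. List it as $g_1,g_2,\ldots$, with each member repeated infinitely often. Put
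$$
c(g)=\inf_{i\ge1}P_ig,\qquad \hat c(g)=\min_{1\le i\le K_n}\hat P_ig .
$$
For $k\le K_n$, define the running sums and the ceilings
$$
\hat L_k=\sum_{i=1}^k\hat\nu_i,\qquad
\hat U_k=\hat L_k+\hat P_0g_k-\sum_{i=1}^k\hat\nu_i\hat P_ig_k+\big(1-\hat c(g_k)\big)_+ .
$$
The idea is that if $g$ has mean at least one under every known class, then its integral against what remains of $P_0$, after the first $k$ classes are removed, bounds the total proportion of all later classes.

Set $\hat S_0=0$ and
$$
\hat S_k=\max\Big\{\hat S_{k-1},\ \min\{\hat L_k,\hat U_1,\ldots,\hat U_k,1\}\Big\}.
$$
The *capped estimator* is $\hat\pi_k=\hat S_k-\hat S_{k-1}$ for $k\le K_n$, $\hat\pi_k=0$ for $k>K_n$, and $\hat\pi_\star=1-\hat S_{K_n}$. It is a probability vector. Write
$$
D_n=\sum_{i\ge1}|\hat\pi_i-\pi_i|,\qquad
\Gamma(g)=\pi_\star P_\star g+(1-c(g))_+,\qquad
\Gamma=\inf_{g\in\mathcal G}\Gamma(g),
$$
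and note that $|\hat\pi_\star-\pi_\star|\le D_n$.

**Proposition 1.** *Under (I), $\limsup_n\mathbb E D_n\le\Gamma$.*

*Proof.* For fixed bounded $g$, Hoeffding's inequality and a union bound give $\max_{0\le i\le K_n}|\hat P_ig-P_ig|\to0$ in probability. Hence $\hat c(g)\to c(g)$. For fixed $k$, it follows that $\hat L_k$ and $\hat U_k$ converge in probability to their population versions $L_k$ and $U_k$, in which $\pi_i$ replaces $\hat\nu_i$.

Let $L=\sum_{i\ge1}\pi_i$ and $t_k=L-L_k$. Expanding $P_0g_k$ gives
$$
U_k-L=\sum_{i>k}\pi_i(P_ig_k-1)+\Gamma(g_k).
$$
The sum lies between $-(1-c(g_k))_+$ and $t_k\|g_k\|_\infty$. Therefore
$$
L\le U_k\le L+\Gamma(g_k)+t_k\|g_k\|_\infty .\tag{2}
$$
In particular $L_k\le\min\{U_1,\ldots,U_k,1\}$. By induction $\hat S_k\to L_k$, and so $\hat\pi_k\to\pi_k$, in probability for each $k$.

The recursion gives $\hat S_{K_n}\le\max\{\hat S_k,\hat U_k\}$ whenever $k\le K_n$. For fixed $k$, then,
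$$
\begin{aligned}
D_n&\le\sum_{i=1}^k|\hat\pi_i-\pi_i|+(\hat S_{K_n}-\hat S_k)+t_k\\
&\le U_k-L_k+t_k+o_P(1)\\
&\le\Gamma(g_k)+(2+\|g_k\|_\infty)t_k+o_P(1),
\end{aligned}
$$
using (2). Since $D_n\le2$, the deterministic part of this bound also bounds $\limsup_n\mathbb ED_n$. Let $k\to\infty$ along the indices with $g_k=g$, and take the infimum over $g$. ∎

It remains to choose $\mathcal G$. Call a dictionary *equicontinuous* if it has densities $p_i$ with
$$
\sup_i\|p_i(\cdot+h)-p_i\|_1\to0\quad\text{as }h\to0.
$$
This holds, for instance, when all classes are observed through a common independent additive noise that has a density.

**Proposition 2.**

*(a) There is a family $\mathcal G_w$, depending only on $d$, for which $\Gamma\le\gamma_w$ in every problem.*

*(b) For each dictionary with densities, there is a family $\mathcal G$ for which $\Gamma\le\gamma$ whenever $P_\star$ has a density.*

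*(c) For an equicontinuous dictionary, $\gamma_w=\gamma$.*

The proof is in Appendix A. By (a), one sample-based estimator is consistent on every problem that satisfies (I) and has $\pi_\star=0$. Infinitely many classes thus cause no difficulty when none is unobserved.

### 4.3 Inconsistency in the Presence of a Phantom

Closeness in total variation does not by itself prevent consistency. Even a single known class with a density is a limit of distributions that are irreducible with respect to it, and there only uniform rates are lost. A phantom provides limits in the opposite direction as well. The next result, proved in Appendix B, exploits both directions.

**Proposition 3.** *Let the dictionary have densities and a phantom $Q$, and let $Q_k\in\mathcal K$ converge to $Q$ in total variation. Let $W$ be a finite nonnegative combination of known classes, let $G\ge0$ be a measure bounded by a multiple of $Q$, and let $\beta,\eta>0$ satisfy $W(\mathbb R^d)+G(\mathbb R^d)+\beta+\eta=1$.*

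*For any informed statistics $T_n\in[0,1]$ and any real $a$, there is a regular problem with this dictionary of one of the following two types, where $H$ is some distribution.*

1. *The known part is $W+\beta Q_k$ for some $k$ with $d_{\rm TV}(Q_k,Q)<\eta$, the anomalous part is $G+\eta H$, and $\liminf_n\mathbb ET_n\ge a$.*
2. *The known part is $W$, the anomalous part is $\beta Q+G+\eta H$, and $\liminf_n\mathbb ET_n\le a$.*

In both types, only finitely many known classes occur in the test distribution. Our lower bounds therefore survive that additional assumption.

**Theorem 1.** *Fix a dictionary with densities.*

*(a) There is an informed estimator with $\limsup_n\mathbb E|\hat\pi_\star-\pi_\star|\le\limsup_n\mathbb ED_n\le\gamma$ on every regular problem. If there is no phantom, it is consistent on all of them.*

*(b) If there is a phantom, then*
$$
\inf_{\text{informed }\hat\pi_\star}\ \sup_{\text{regular problems}}\ \limsup_n\mathbb E|\hat\pi_\star-\pi_\star|=\tfrac12 .
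$$
*Moreover, for $0\le\kappa<1$, no informed estimator satisfies $\limsup_n\mathbb E|\hat\pi_\star-\pi_\star|\le\kappa\gamma$ on every regular problem.*

*Proof.* Part (a) follows from Propositions 1 and 2(b) and from (1).

For (b), apply Proposition 3 with $W=G=0$, $\beta=1-\eta$ and $T_n=\hat\pi_\star$. The two types have $\pi_\star=\eta$ and $\pi_\star=1$. With $a=(1+\eta)/2$, either type has limiting error at least $(1-\eta)/2$. Letting $\eta\to0$ gives the lower bound, and the constant estimator $1/2$ attains it.

Now suppose the bound $\kappa\gamma$ holds, and take $a=3\eta$. A type 1 problem has $\gamma\le\eta$, and so would have $\limsup_n\mathbb ET_n\le2\eta<a$. Thus type 2 occurs, and $1-3\eta\le\kappa\gamma\le\kappa$. This is false for small $\eta$. ∎

## 5 Anomaly Rejection

The identity that Sanderson and Scott use to remove $P_\star$ from the risk remains valid:
$$
R(f)=P_0(f\ne\star)+\sum_{i\ge1}\pi_i\big[P_i(f\ne i)-P_i(f\ne\star)\big].\tag{3}
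$$
Let $\hat R(f)$ be (3) with empirical distributions and the capped estimates $\hat\pi_i$ substituted, the sum running over $i\le K_n$.

Enumerate as $f_1,f_2,\ldots$ the classifiers that are constant on each of finitely many disjoint half-open rational boxes and equal $\star$ elsewhere. Every Borel classifier agrees with one of these outside a set of arbitrarily small $P_0$-measure, so $\inf_lR(f_l)=R^*$. Let $\hat f$ minimize $\hat R$ over $f_1,\ldots,f_{K_n}$.

**Proposition 4.** *Under (I), $\limsup_n\mathbb ER(\hat f)-R^*\le2\Gamma$. In particular, with the families of Proposition 2(a) and 2(b), and under their hypotheses, the limiting excess risk is at most $2\gamma_w$ and $2\gamma$ respectively.*

*Proof.* Computing $\hat R(f_1),\ldots,\hat R(f_{K_n})$ involves at most $3K_n^2$ empirical probabilities, each based on at least $K_n$ observations. Their largest error $\Delta_n$ satisfies $\Pr(\Delta_n>\epsilon)\le6K_n^2e^{-2K_n\epsilon^2}\to0$.

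The brackets in (3) lie in $[-1,1]$, and $\sum_{i\ge1}\hat\pi_i\le1$. Hence $|\hat R(f_l)-R(f_l)|\le D_n+3\Delta_n$ for $l\le K_n$, and
$$
R(\hat f)\le\min_{l\le K_n}R(f_l)+2D_n+6\Delta_n .
$$
Take expectations and apply Proposition 1. ∎

The converse needs a separate argument. If a phantom is approximated only by mixtures of many overlapping classes, none of these need be a useful prediction, and rejecting might be nearly optimal under both types in Proposition 3. To exclude this, we add a small fixed group of known classes that makes the optimal decisions differ. This yields our main result.

**Theorem 2.** *For a dictionary with densities, the following are equivalent.*

*(i) The dictionary has no phantom.*

*(ii) Some informed estimator of $\pi_\star$ is consistent on every regular problem.*

*(iii) Some informed estimator of the whole proportion vector is $\ell_1$-consistent on every regular problem.*

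*(iv) Some informed discrimination rule is consistent on every regular problem.*

*If there is a phantom and $0<\epsilon<1/6$, every informed rule either is inconsistent on a regular problem with $\pi_\star\le\epsilon$, or satisfies $\limsup_n\mathbb ER(\hat f)\ge1-5\epsilon$ on a regular problem with $R^*\le\epsilon$.*

*Proof.* Theorem 1 shows that (i), (ii) and (iii) are equivalent. Proposition 4 and (1) show that (i) implies (iv). It suffices to prove the last assertion.

Let $Q$ be a phantom, and choose $Q^\circ=\sum_{i=1}^Nw_iP_i\in\mathcal K$ with $d_{\rm TV}(Q^\circ,Q)\le\epsilon$. Apply Proposition 3 with
$$
W=\epsilon Q^\circ,\quad G=0,\quad \eta=\epsilon^2/N,\quad \beta=1-\epsilon-\eta,\quad T_n=Q^\circ(\hat f=\star),\quad a=2\epsilon .
$$

Suppose type 1 occurs, so that $\pi_\star=\eta\le\epsilon$. Given a classifier $f$, relabel each $x\in A=\{f=\star\}$ by an index $i\le N$ that maximizes $w_ip_i(x)$. Since $\pi_i\ge\epsilon w_i$, comparison with this new classifier gives
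$$
R(f)-R^*\ge\epsilon\int_A\max_{i\le N}w_ip_i(x)\,dx-\eta\ge\frac{\epsilon}{N}\big(Q^\circ(A)-\epsilon\big).
$$
Hence $\liminf_n\mathbb ER(\hat f)-R^*\ge\epsilon^2/N$, and the rule is inconsistent.

Suppose type 2 occurs. Always rejecting has risk $\epsilon$, so $R^*\le\epsilon$. Also $R(\hat f)\ge\beta Q(\hat f\ne\star)\ge\beta(1-\epsilon-T_n)$. Therefore
$$
\limsup_n\mathbb ER(\hat f)\ge(1-2\epsilon)(1-3\epsilon)\ge1-5\epsilon .\qquad∎
$$

By Proposition 2(a) and (c), knowledge of an equicontinuous dictionary is unnecessary.

**Corollary 1.** *Consider the sample-based estimator and rule built from $\mathcal G_w$. For every equicontinuous dictionary, either both are consistent on all regular problems, or no informed estimator of $\pi_\star$ and no informed rule is.*

## 6 Examples

### 6.1 Gaussian Classes

Let $d\ge2$ and $P_i=\mathcal N(\mu_i,I)$, where the $\mu_i$ are distinct points of the unit sphere. This dictionary is equicontinuous.

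**Corollary 2.** *For this dictionary, CPE and MCAR can be solved consistently on all regular problems if and only if $\{\mu_i:i\ge1\}$ is a closed set.*

*Proof.* For distinct unit vectors $\mu,\mu'$, the density ratio of $\mathcal N(\mu',I)$ to $\mathcal N(\mu,I)$ at $t\mu$ is $e^{t(\langle\mu,\mu'\rangle-1)}$, which tends to zero as $t\to\infty$. So any finite mixture of these Gaussians that omits $\mathcal N(\mu,I)$ is irreducible with respect to it. If $\mu$ is a limit of the means but is not one of them, $\mathcal N(\mu,I)$ is therefore a phantom.

Conversely, weak compactness of the mixing laws and Scheffé's lemma show that each $Q\in\overline{\mathcal K}$ equals $\int\mathcal N(\mu,I)\,dw(\mu)$ for a law $w$ on the closure of the means. If the set of means is closed, $w$ has an atom at some $\mu_i$. Then $\nu^*(Q,P_i)>0$, and $Q$ is not a phantom. Apply Theorem 2. ∎

For example, means at the angles $1,\frac12,\frac13,\ldots$ on a circle admit no consistent rule. One more known class, at angle $0$, makes consistency possible, because (A) then excludes that Gaussian from the anomaly class. These dictionaries also show that the constant in Proposition 4 is optimal.

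**Proposition 5.** *If the set of means is not closed and $0\le\kappa<2$, no informed rule satisfies $\limsup_n\mathbb ER(\hat f)-R^*\le\kappa\gamma$ on every regular problem.*

*Proof.* Suppose such a rule exists. Let $Q=\mathcal N(\mu,I)$ be a phantom as above, and take each $Q_k$ to be a single known class. For $0<\epsilon<1/4$, let $B$ be the ball centered at the origin with $Q(B^c)=\epsilon^2$. By rotation invariance, every member of $\overline{\mathcal K}$ gives $B^c$ mass $\epsilon^2$. Thus $\gamma\le\pi_\star P_\star(B^c)/\epsilon^2$ in every problem. Apply Proposition 3 with
$$
W=0,\quad\beta=\tfrac12+\epsilon,\quad\eta=\epsilon^4,\quad G=(1-\beta-\eta)Q(\cdot\mid B),\quad T_n=Q(\hat f=\star),\quad a=3\epsilon .
$$

In type 1, $\gamma\le\epsilon^2$. Relabeling $A=\{f=\star\}$ by the class $Q_k$ shows that
$$
R(f)-R^*\ge\beta(Q(A)-\eta)-(1-\beta)(Q(A)+\epsilon^2)-\eta\ge2\epsilon Q(A)-2\epsilon^2 .
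$$
The assumed bound then forces $\limsup_n\mathbb ET_n\le2\epsilon<a$, so type 1 cannot occur.

In type 2, we have $\pi_\star=1$, $R^*=0$, $\gamma\le\beta+\epsilon^2$ and $d_{\rm TV}(P_0,Q)\le\epsilon$. Hence $R(\hat f)\ge1-T_n-\epsilon$, which gives $1-4\epsilon\le\kappa(\frac12+\epsilon+\epsilon^2)$. This is false for small $\epsilon$. ∎

### 6.2 A Limit That Is Not a Phantom

Limits of known classes may contain anomalous mass without doing harm. Let $P_1=\mathrm{Unif}[0,1]$ and, for $j\ge2$,
$$
P_j=\big(1-\tfrac1j\big)\,\mathrm{Unif}\big[\tfrac1j,2-\tfrac1j\big]+\tfrac1j\,\mathrm{Unif}[2j,2j+1].
$$
This dictionary is equicontinuous, and $P_j\to Q=\mathrm{Unif}[0,2]$ in total variation. So $\overline{\mathcal K}$ consists of the countable mixtures of $Q$ and the $P_j$. Since $Q\ge P_1/2$, there is no phantom.

The problem with $P_\star=\mathrm{Unif}[1,2]$ and $\pi_1=\pi_\star=1/2$ is regular and has $P_0=Q$. A joint fit of $P_0$ by $\overline{\mathcal K}$ explains everything and reports no anomalies. The capped estimator converges to the correct value $1/2$.

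### 6.3 Separated Classes

Call a problem *separated* if its classes, including $P_\star$, have densities and pairwise disjoint compact supports. Such a problem is regular and has $R^*=0$.

Its dictionary has no phantom. Indeed, a member of $\overline{\mathcal K}$ is concentrated on the union of the known supports and is a multiple of $P_i$ on the $i$th, so it is a countable mixture of known classes. An informed learner is therefore consistent. A sample-based learner need not be.

**Theorem 3.** *For every sample-based estimator, there is a separated problem with $\limsup_n\mathbb E|\hat\pi_\star-\pi_\star|\ge1/2$. For every sample-based rule and every $\epsilon>0$, there is a separated problem with $\limsup_n\mathbb ER(\hat f)\ge1/2-\epsilon$.*

The proof is in Appendix C. It follows that $\gamma_w$ cannot be replaced by $\gamma$ in the sample-based guarantees, and that equicontinuity cannot simply be dropped from Corollary 1.

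## 7 Conclusion

With finitely many known classes, irreducibility suffices for consistent CPE and MCAR. With infinitely many classes having densities, both problems are solvable exactly when the dictionary has no phantom, and the phantom mass controls the limiting errors with optimal constants. The results are asymptotic and give no rates. For sample-based learning outside the equicontinuous case, we have a sufficient condition, $\gamma_w=0$, and an impossibility theorem, but not a characterization.

## Appendix

### A Proof of Proposition 2

Write $\Lambda=\pi_\star P_\star$.

**(a)** Let $X$ be the one-point compactification of $\mathbb R^d$. Let $\mathcal G_w$ be a countable uniformly dense subset of the nonnegative continuous functions on $X$. Let $\mathcal C$ be the weak\* closure of $\mathcal K$ among measures on $X$. It is a compact convex set of distributions.

Fix $a>\gamma_w$. If some $Q\in\mathcal C$ satisfied $aQ\le\Lambda$, it would give no mass to the point at infinity. It would then belong to $\overline{\mathcal K}^w$, contradicting $a>\gamma_w$. So $a\mathcal C$ is disjoint from the weak\*-closed convex set of signed measures $\{\sigma:\sigma\le\Lambda\}$. By the Hahn–Banach theorem, there is a continuous $g$ with
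$$
\sup_{\sigma\le\Lambda}\sigma g<a\inf_{Q\in\mathcal C}Qg=a\,c(g).
$$
Taking $\sigma=\Lambda-t\delta_x$ and letting $t\to\infty$ shows that $g\ge0$. Hence $0\le\Lambda g<a\,c(g)$. After rescaling so that $c(g)=1$, we have $\Gamma(g)<a$. Since $\Gamma(\cdot)$ is continuous in the uniform norm, the same inequality holds for some member of $\mathcal G_w$.

**(b)** Let $\lambda$ be the standard Gaussian measure. For each integer $r\ge1$, choose a countable subset of
$$
\{g\text{ Borel}:0\le g\le r,\ c(g)\ge1\}
$$
that is dense in it for the $L^1(\lambda)$ distance. This is possible because $L^1(\lambda)$ is separable. Let $\mathcal G$ be the union of these subsets. It depends only on the dictionary.

Let $v$ be the density of $\Lambda$, and fix $a>\gamma$. The convex set $\{u\in L^1(\mathbb R^d):0\le u\le v\}$ is weakly compact. Indeed, it is the image of the weak\*-compact set $\{\phi\in L^\infty:0\le\phi\le1\}$ under the weak\*-to-weak continuous map $\phi\mapsto\phi v$. It is disjoint from the closed convex set $a\overline{\mathcal K}$. So there is a bounded Borel $g$ with
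$$
\Lambda g_+=\sup_{0\le u\le v}\int ug<a\,c(g)\le a\,c(g_+).
$$
Rescaling $g_+$ gives a bounded $g'\ge0$ with $c(g')=1$ and $\Lambda g'<a$. Some uniformly bounded sequence in $\mathcal G$ converges to $g'$ almost everywhere. By dominated convergence, one of its members $g''$ has $\Gamma(g'')=\Lambda g''<a$.

**(c)** Suppose $Q_k\in\mathcal K$ converges weakly to a distribution $Q$. The sequence is tight, and its densities inherit the equicontinuity of the dictionary. By the Kolmogorov–Riesz theorem, they are relatively compact in $L^1$. Any $L^1$ limit point is a density of $Q$, so $Q\in\overline{\mathcal K}$. ∎

### B Proof of Proposition 3

Let $\mathcal D$ be the set of distributions with densities. It is complete under $d_{\rm TV}$, and it contains $Q$.

**Step 1: a generic supply of anomaly classes.** For $i,K\ge1$, put
$$
S_K=\sum_{j=1}^KP_j,\qquad S_{i,K}=Q+\sum_{1\le j\le K,\ j\ne i}P_j .
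$$
Let $\mathcal D_0$ be the set of $H\in\mathcal D$ such that
$$
\nu^*(S_{i,K}+H,P_i)=0\quad\text{and}\quad\nu^*(S_K,H)=0\qquad\text{for all }i,K.
$$
We claim that $\mathcal D_0$ is a dense $G_\delta$. It is the intersection, over $i,K,r\ge1$, of the open sets
$$
\{H:\exists A,\ S_{i,K}(A)+H(A)<P_i(A)/r\},\qquad\{H:\exists A,\ S_K(A)<H(A)/r\}.
$$
By Baire's theorem, it suffices to show that each is dense. Fix $H\in\mathcal D$ and $0<\epsilon<1$.

For the first set, $\nu^*(S_{i,K},P_i)=0$ because $Q$ is a phantom. So the density of $S_{i,K}$ is less than $p_i/r$ on a set of positive Lebesgue measure. Choose a subset $A$ of positive measure with $H(A)<\epsilon$. Then $H(\cdot\mid A^c)$ lies in the first set and is within $\epsilon$ of $H$.

For the second set, choose a small cube $A$ with $S_K(A)<\epsilon/r$. Then $(1-\epsilon)H+\epsilon\,\mathrm{Unif}(A)$ lies in the second set and is within $\epsilon$ of $H$. This proves the claim.

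Now let $H\in\mathcal D_0$, and let $\Lambda$ be a measure with
$$
bH\le\Lambda\le b'(Q+H)\quad\text{for some }b,b'>0.\tag{4}
$$
Then (A) holds when $P_\star$ is the normalization of $\Lambda$. For a known class $i$, every finite mixture of the other classes is bounded by a multiple of some $S_{i,K}+H$. For the class $\star$, a finite mixture of known classes that dominated a positive multiple of $\Lambda$ would give $\nu^*(S_K,H)>0$ for some $K$. Consequently, every problem with anomalous part $\Lambda$ and finitely many nonzero $\pi_i$ is regular.

**Step 2: two dense families of problems.** For $H\in\mathcal D$, let
$$
F_H=W+\beta Q+G+\eta H .
$$
If $H\in\mathcal D_0$, then $\beta Q+G+\eta H$ satisfies (4). So $F_H$ is the test distribution of a regular problem whose known and anomalous parts are as in type 2.

Next take $H\in\mathcal D_0$ and $k$ with $\delta_k:=d_{\rm TV}(Q_k,Q)<\eta$. Both $(Q_k-Q)_+$ and $(Q-Q_k)_+$ have mass $\delta_k$. We may therefore define $H',H''\in\mathcal D$ by
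$$
\eta H'=\beta(Q_k-Q)_++(\eta-\beta\delta_k)H,\qquad
\eta H''=\beta(Q-Q_k)_++(\eta-\beta\delta_k)H .
$$
The identity $Q+(Q_k-Q)_+=Q_k+(Q-Q_k)_+$ gives
$$
F_{H'}=(W+\beta Q_k)+(G+\eta H'').
$$
The measure $G+\eta H''$ satisfies (4). So $F_{H'}$ is the test distribution of a regular problem whose known and anomalous parts are as in type 1.

Let $\mathcal D_1$ be the set of all $H'$ obtained in this way. Since $d_{\rm TV}(H',H)\le\beta\delta_k/\eta\to0$ as $k\to\infty$, and $\mathcal D_0$ is dense, $\mathcal D_1$ is dense.

**Step 3: category.** With the dictionary fixed, the law of the data depends on the problem only through $P_0$. Let $e_n(H)=\mathbb ET_n$ when $P_0=F_H$. Then
$$
|e_n(H)-e_n(\tilde H)|\le n\eta\,d_{\rm TV}(H,\tilde H),
$$
so $e_n$ is continuous.

If $\liminf_ne_n(H')\ge a$ for some $H'\in\mathcal D_1$, we have a problem of type 1. Otherwise, for every $N$, the open set $\bigcup_{n\ge N}\{e_n<a\}$ contains $\mathcal D_1$ and so is dense. By Baire's theorem, some $H\in\mathcal D_0$ lies in all of these sets. It satisfies $\liminf_ne_n(H)\le a$, and gives a problem of type 2. ∎

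### C Proof of Theorem 3

Take $d=1$. For larger $d$, take the product of every distribution below with $\mathrm{Unif}[0,1]^{d-1}$. Write $\lambda=\mathrm{Unif}[0,1]$, and fix $0<\epsilon<1/2$.

We claim that for any sample-based statistics $T_n\in[0,1]$, there is a separated problem with $d_{\rm TV}(P_0,\lambda)\le\epsilon$ such that either

1. $\pi_\star=0$ and $\liminf_n\mathbb ET_n\ge1/2$, or
2. $\pi_\star=1$ and $\liminf_n\mathbb ET_n\le1/2$.

The first assertion of the theorem follows with $T_n=\hat\pi_\star$. The second follows with $T_n=\lambda(\hat f=\star)$, since $R(\hat f)\ge T_n-\epsilon$ in the first case and $R(\hat f)\ge1-T_n-\epsilon$ in the second.

Suppose the first case never occurs. We construct increasing indices $j_k$, increasing times $m_k\ge1$, decreasing sets $C_k$, and distributions $V_k$. Each $C_k$ will be a finite union of closed dyadic intervals, with
$$
\lambda(C_{k+1})\ge(1-\epsilon2^{-k}/m_k)\,\lambda(C_k).\tag{5}
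$$
Each $V_k$ will have a density and compact support in $C_k\setminus C_{k+1}$. Start with $j_1=1$ and $C_1=[0,1]$.

**Stage $k$.** Consider the problem with

- $P_{j_l}=V_l$ for $l<k$;
- $P_{j_k}=\mathrm{Unif}(C_k)$ and $\pi_{j_k}=1$;
- $P_i=\mathrm{Unif}[2i,2i+1]$ for all other $i\ge1$, and $P_\star=\mathrm{Unif}[-2,-1]$.

It is separated and has $\pi_\star=0$. By (5), $d_{\rm TV}(P_0,\lambda)\le\epsilon$. So there is a time $m_k$, later than all earlier ones, at which $\mathbb ET_{m_k}<1/2$.

We now shrink class $j_k$ using the standard birthday argument. Let $s=n_{j_k}(m_k)$ and $N=ks^2+1$. Divide $C_k$ into $J$ closed dyadic cells of equal length, where $3N/J\le\epsilon2^{-k}/m_k$. Draw $N$ cells independently and uniformly, and let $V$ be the average of the uniform distributions on them.

A sample of size $s$ from $V$ can be generated by drawing $s$ uniform indices from $\{1,\ldots,N\}$ and sampling from the corresponding cells. The indices are distinct with probability at least $1-s^2/N\ge1-1/k$. Given this event, and averaging over the cells, the sample is iid from $\mathrm{Unif}(C_k)$.

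Hence there is a realization $V_k$ of $V$ with the following property. If class $j_k$ is sampled from $V_k$, while the test sample is still drawn from $\mathrm{Unif}(C_k)$ and the other classes are unchanged, then
$$
\mathbb ET_{m_k}\le\tfrac12+\tfrac1k .\tag{6}
$$

Let $C_{k+1}$ be the union of the cells that meet none of the $N$ chosen cells. At most $3N$ cells are removed, so (5) holds. Choose $j_{k+1}>j_k$ larger than the index of every class sampled at time $m_k$. This completes stage $k$.

**The limit problem.** Let $C=\bigcap_kC_k$. By (5),
$$
\lambda(C)/\lambda(C_k)\ge1-\epsilon2^{1-k}/m_k .
$$
Thus $\lambda(C)\ge1-\epsilon$, and $\mathrm{Unif}(C)$ is within $\epsilon2^{1-k}/m_k$ of $\mathrm{Unif}(C_k)$ in total variation.

Set $P_{j_k}=V_k$ for every $k$, leave the other known classes unchanged, and let $P_\star=\mathrm{Unif}(C)$ with $\pi_\star=1$. This problem is separated, and $d_{\rm TV}(P_0,\lambda)\le\epsilon$. At time $m_k$, its training data have exactly the law used in (6). The law of its $m_k$ test points is within $\epsilon2^{1-k}$ of the one used there. Therefore
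$$
\mathbb ET_{m_k}\le\tfrac12+\tfrac1k+\epsilon2^{1-k}
$$
for every $k$, and the second case occurs. ∎
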